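# Straggler Relaunch with a Fixed Timeout: A Tight Factor of Two in Expected Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaunching a single task at a well-chosen fixed timeout is known to minimize its expected completion time. For jobs with many tasks, Aktaş, Peng and Soljanin analyzed one delayed relaunch under Pareto execution times. We bound what any relaunch policy can achieve for a job that needs $k$ of its $n$ tasks. We assume that execution times are iid from an arbitrary known distribution with a positive minimum, that relaunch is instantaneous, and that each task runs one copy at a time. We show that an explicit fixed timeout comes within a factor of 2 of the least expected latency of any adaptive policy. The constant is tight: the worst-case ratio tends to 2 as $k$ grows, and for $n=k$ it equals $2-(4\ln\ln\ln k+O(1))/\ln k$. For $n=k$ we also show that cost and latency conflict. The best factor that one timeout can guarantee for both is $(1+o(1))\sqrt{\ln k}$. Two timeouts achieve $1+\varepsilon$ for cost and $\ln(1/\varepsilon)+4$ for latency, and in the worst case no policy improves the leading term $\ln(1/\varepsilon)$.

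## 1. Introduction and Model

**Motivation:** A job that is split into parallel tasks has to wait for its stragglers. Replication [16] and erasure coding shorten the wait by using more nodes. Relaunch instead cancels a slow copy and starts a fresh one in its place.

Aktaş, Peng and Soljanin [1] analyzed a single relaunch at a time $\Delta$ (see also the journal version [2]). For $k$ Pareto tasks with fixed tail index $\alpha>1$, their choice of $\Delta$ lowers expected latency from order $k^{1/\alpha}$ to order $k^{1/(2\alpha)}$. They propose the same $\Delta$ for minimizing cost. Their work raises two questions. How much more can a scheduler gain by relaunching any task at any time, based on the progress of the whole job? And can one relaunch delay serve both cost and latency in general?

For one task the two metrics coincide, and Luby, Sinclair and Zuckerman [7] proved that a fixed timeout is optimal for every distribution (see [11] for continuous time). Luby and Ertel [6] gave near-optimal strategies for the first of $n$ parallel runs to finish. Restart of one task has also been optimized for deadlines [14] and for tail decay [4]. Recent work on the $k$th of $n$ completions treats particular protocols, such as Poisson resetting of Brownian searchers [15] and quorums with retry timeouts [13]. For $k>1$ and general distributions, we know of no earlier comparison of fixed timeouts with all adaptive relaunch policies.

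**System Model:** A job has $n\ge k$ tasks, each on its own node, and completes when any $k$ of them do. Thus $n=k$ is the no-redundancy system of [1], and $n>k$ is its coded system. Every launch draws an independent execution time $X$ with distribution function $F$.

We assume only that $X$ is finite and bounded below by a positive constant. This covers the shifted exponential and Pareto models, as well as the right-truncated models that [1] left open. A start-up delay paid at every launch can be absorbed into $X$.

A *policy* knows $F$, observes all completions so far, and may randomize. At any time it may cancel a running copy, whose work is lost, and launch a fresh copy at once or later. Each task runs at most one copy at a time. We require finitely many launches in bounded time and almost sure job completion. A copy that finishes exactly at its cancellation time counts as complete.

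The policy with *timeout* $\Delta\in(0,\infty]$ starts all tasks at time 0 and relaunches the unfinished ones at $\Delta,2\Delta,\dots$

Latency $T$ is the job completion time, and cost $C$ is the total running time of all copies. We write $T_\Delta$ for the latency under timeout $\Delta$. The infima of $E[T]$ and $E[C]$ over all policies are $L^*$ and $C^*$.

**Summary of Observations:** In this model, some fixed timeout always has expected latency at most $2L^*$ (Thm. 1). No smaller constant holds for large jobs, with or without coding (Thm. 2). For Pareto tasks without redundancy, the order $k^{1/(2\alpha)}$ of [1] cannot be improved with one relaunch. Repeated relaunch brings it down to order $\ln k$, and the timeout $e\lambda$ is optimal up to one minimum task time $\lambda$ (Corollary 1). Without redundancy, one timeout may have to lose a factor of about $\sqrt{\ln k}$ in cost or in latency (Thm. 3). A second timeout removes the dependence on $k$ (Thm. 4).

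**Notation:** $H_n$ is the $n$th harmonic number, with $H_0=0$. The cumulative hazard is $\Lambda(t)=-\ln(1-F(t))\in[0,\infty]$. Let $Z_1,\dots,Z_n$ be iid $Exp(1)$, and let $M$ be the $k$th smallest of them. We write
$$S(x)=\Pr\{M>x\},\qquad \mu=E[M]=H_n-H_{n-k},$$
$$G(h)=E\lceil M/h\rceil=\sum_{j\ge0}S(jh)\le 1+\frac{\mu}{h},\qquad G(\infty)=1.$$
The quantities $S$, $\mu$ and $G$ depend only on $k$ and $n$.

## 2. Latency Analysis

We first put all policies on a common probability space. Lemma 1 is a version of the total hazard construction of reliability theory [8, 10].

**Lemma 1.** *The execution of any policy can be realized so that task $i$ completes at the first time when $\sum_j\Lambda(t_j)\ge Z_i$, where $t_1,t_2,\dots$ are the times for which its copies have run so far.*

*Proof.* Condition on the randomness of the policy and of all tasks other than $i$. Running the policy as if task $i$ never completes gives a deterministic schedule for its copies. Let $A(t)=\sum_j\Lambda(t_j)$ be the hazard that this schedule accumulates by time $t$. It is nondecreasing and right-continuous.

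The actual execution follows this schedule until the completion time $D_i$ of task $i$. The whole execution is determined by $D_i$ and the conditioned variables. Since copies are independent,
$$\Pr\{D_i>t\}=\prod_j(1-F(t_j))=e^{-A(t)}=\Pr\{Z_i>A(t)\}.$$
Replacing the execution times of task $i$ by the threshold $Z_i$ therefore preserves the law of the execution. Make this replacement for $i=1,\dots,n$ in turn. ∎

We use three consequences. First, any $k$ completed tasks include one with $Z_i\ge M$. Under every policy, the copies of that task satisfy
$$\sum_j t_j\le T,\qquad \sum_j\Lambda(t_j)\ge M. \tag{1}$$

Second, under a finite timeout with $\Lambda(\Delta)>0$, the $k$ smallest thresholds are reached within $\lceil M/\Lambda(\Delta)\rceil$ periods, or within one period if $\Lambda(\Delta)=\infty$. Hence
$$E[T_\Delta]\le \Delta\, G(\Lambda(\Delta)). \tag{2}$$

Third, let $\psi$ be concave and nondecreasing with $\psi(0)=0$, and hence subadditive. If $\psi(\Lambda(t))\le\eta t$ for all $t$, then (1) gives $\psi(M)\le\sum_j\psi(\Lambda(t_j))\le\eta T$. Hence
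$$L^*\ge E[\psi(M)]/\eta. \tag{3}$$

**A timeout within a factor of two:** Thm. 1 gives a rule for choosing the timeout, together with a lower bound on every policy.

**Theorem 1.** *Let $n\ge k\ge1$, and define*
$$\psi(h)=\int_0^hS(x)\,dx,\qquad B=\int_0^\infty S(x)^2dx,\qquad \eta=\max_{\Delta>0}\frac{\psi(\Lambda(\Delta))}{\Delta}.$$
*If $\Delta_T$ attains the maximum, then*
$$\frac B\eta\;\le\;L^*\;\le\;E[T_{\Delta_T}]\;\le\;\frac{2B}{\eta}.$$
*For $n=k$, we have $B=2H_k-H_{2k}$ and*
$$\eta=\max_{\Delta>0}\ \frac1\Delta\Big(F(\Delta)+\frac{F(\Delta)^2}{2}+\dots+\frac{F(\Delta)^k}{k}\Big). \tag{4}$$

*Proof.* The function $\psi(\Lambda(\Delta))/\Delta$ is upper semicontinuous, vanishes near 0, and tends to 0 at infinity. So its maximum is attained, and it is positive. Since $E[\psi(M)]=\int_0^\infty S(x)\Pr\{M>x\}\,dx=B$, the lower bound is (3).

The density of $M$ is proportional to $(1-e^{-x})^{k-1}e^{-(n-k+1)x}$, which is log-concave. A log-concave density has a log-concave survival function [3], so $S(x)S(y)\le S\big(\tfrac{x+y}{2}\big)^2$ for $x,y\ge0$. For every finite $h>0$ it follows that
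$$\psi(h)G(h)=\sum_{j\ge0}\int_0^hS(jh)S(x)\,dx\le\sum_{j\ge0}\int_0^hS\Big(\frac{jh+x}{2}\Big)^2dx=\int_0^\infty S\Big(\frac y2\Big)^2dy=2B.$$
Letting $h\to\infty$ extends this to $h=\infty$. With $h=\Lambda(\Delta_T)$, inequality (2) gives
$$E[T_{\Delta_T}]\le\Delta_TG(h)=\psi(h)G(h)/\eta\le2B/\eta.$$

For $n=k$, substituting $u=1-e^{-x}$ gives $\psi(\Lambda(\Delta))=\int_0^{F(\Delta)}\frac{1-u^k}{1-u}du$, which yields (4). If $M'$ is an independent copy of $M$, then $B=E[\min(M,M')]=2H_k-E[\max(M,M')]=2H_k-H_{2k}$. ∎

Rule (4) interpolates between two known single-task criteria. For $k=1$ it maximizes $F(\Delta)/\Delta$, which appears in [7]. As $k\to\infty$ its objective becomes the average hazard $\Lambda(\Delta)/\Delta$, which governs tail decay under restart [4].

The theorem also covers the replicated system of [1], in which each task has $c+1$ nodes. There one takes $M=\max_{i\le k}\min_{j\le c+1}Z_{ij}$. Then (1) and (2) still hold, and $M$ is a rescaled maximum of $k$ exponentials, so the same proof applies.

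Corollary 1 shows how far the Pareto results of [1] can be improved.

**Corollary 1.** *Let $X\sim Pareto(\lambda,\alpha)$.*

1. *For all $n\ge k$ and $\alpha>0$,*
$$\frac{e\lambda\mu}{\alpha}\le L^*\le E[T_{e\lambda}]\le\frac{e\lambda\mu}{\alpha}+\lambda.$$
2. *For $n=k$, every policy that relaunches each task at most $r$ times has $E[T]\ge\lambda k^{1/((r+1)\alpha)}$.*
3. *For $n=k$, $\alpha>1$ and $\alpha\ge\ln k/\ln4$, no policy reduces the expected latency without relaunch by more than $4\lambda/(\alpha-1)$.*

*Proof.* Here $\Lambda(t)=\alpha\max\{\ln(t/\lambda),0\}\le\alpha t/(e\lambda)$. The first lower bound is (3) with $\psi(h)=h$. Under timeout $e\lambda$, each full period adds hazard $\alpha$. Write $M/\alpha=j+y$ with $j$ an integer and $y\in(0,1]$. Since $e^y\le1+ey$, we get $T_{e\lambda}=je\lambda+\lambda e^y\le e\lambda M/\alpha+\lambda$.

For the second claim, some copy in (1) has $\Lambda(t_j)\ge M/(r+1)$, so $T\ge\lambda e^{M/((r+1)\alpha)}$. Apply Jensen's inequality and $H_k\ge\ln k$.

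For the third claim, suppose $m\ge1$ of the copies in (1) ran longer than $\lambda$. The AM–GM inequality gives $T\ge m\lambda e^{M/(m\alpha)}$. Every positive integer satisfies $m\ge4^{1-1/m}$, so $me^{y/m}\ge e^y$ for $0\le y\le\ln4$. Hence $T\ge\min(T_\infty,4\lambda)$, where $T_\infty=\lambda e^{M/\alpha}$ is the latency without relaunch. The reduction is at most
$$E[(T_\infty-4\lambda)^+]\le k\int_{4\lambda}^\infty(\lambda/t)^\alpha dt=\frac{4\lambda\, k4^{-\alpha}}{\alpha-1}\le\frac{4\lambda}{\alpha-1}.\qquad∎$$

The third claim is an asymptotic converse to the sufficient condition $\alpha<\ln(k+1)/\ln4$ of [1]. Beyond that threshold, the gain of every policy is $O(\lambda/\ln k)$.

**The factor of two is tight:** Define the worst-case loss of a fixed timeout as
$$\rho(k,n)=\sup_F\ \frac{\inf_\Delta E[T_\Delta]}{L^*}.$$
Then $\rho(1,1)=1$ by [7], and $\rho(k,n)\le2$ by Thm. 1. Large jobs approach the upper bound.

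**Theorem 2.** *As $k\to\infty$, $\rho(k,n)\to2$ uniformly in $n\ge k$. Without redundancy,*
$$\rho(k,k)=2-\frac{4\ln\ln\ln k+O(1)}{\ln k}.$$

*Proof. The example.* Fix $h>0$, put $\theta=\mu/2$, and take $0<\delta<\min(1,h/\theta)$. Let $X$ take the values $\delta$, 1 and 2, with
$$\Pr\{X>\delta\}=e^{-\theta\delta},\qquad \Pr\{X>1\}=e^{-h}.$$

If $\Delta<1$, every copy has $\Lambda(t_j)\le\theta t_j$, so (1) gives $E[T_\Delta]\ge\mu/\theta=2$.

If $\Delta\ge1$, then before time 2 a task has run at most two copies, the first for less than 2 time units and the second for less than 1. Its accumulated hazard is at most $h+\theta\delta$, so $E[T_\Delta]\ge2S(h+\theta\delta)$.

In contrast, relaunching at times $1,1+\delta,1+2\delta,\dots$ gives $T\le1+\delta+(M-h)^+/\theta$. Letting $\delta\to0$, we obtain
$$\rho(k,n)\ge\frac{2S(h)}{1+2E[(M-h)^+]/\mu}\qquad\text{for every }h>0. \tag{5}$$

The variable $M$ is distributed as a sum of independent exponentials with means $1/j$, for $n-k<j\le n$. Thus $\mathrm{Var}(M)\le\mu/(n-k+1)\le\mu^2/H_k$, because $(n-k+1)\mu\ge H_k$. Take $h=(1-\gamma)\mu$ with $\gamma=H_k^{-1/3}$. Chebyshev's inequality gives $S(h)\ge1-\gamma$, and
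$$E[(M-h)^+]\le\gamma\mu+\sqrt{\mathrm{Var}(M)}\le2\gamma\mu.$$
Together with (5), this proves the first claim.

*Lower bound for $n=k$.* Let $k$ be large, and put $w=\ln k$ and $x=\ln\ln w$. Then $w\le\mu\le w+1$. Since $S(y)\le ke^{-y}$, we also have $E[(M-w)^+]\le1$.

For $h=w-x$, we get $1-S(h)=(1-e^x/k)^k\le1/w$ and $E[(M-h)^+]\le x+1$. So (5) gives $\rho(k,k)\ge2-(4x+6)/w$.

*Upper bound for $n=k$.* Fix $F$ and a policy, and let $V=\inf_\Delta E[T_\Delta]$. Let $h_1\ge h_2\ge\cdots$ be the positive hazards $h_j=\Lambda(t_j)$ in (1). By (2), $t_j\ge V/G(h_j)$. Therefore
$$\frac TV\ge\sum_j\frac1{G(h_j)},\qquad\sum_jh_j\ge M.$$
Put $h_0=w-x+1$ and $\tilde M=\min(M,w)$, so that $\tilde M-h_0<x$. We claim that, once $k$ exceeds an absolute constant,
$$\frac TV\ge\frac12+\frac{\tilde M-h_0-1}{w}. \tag{6}$$
For $h\ge3w/4$, the bound $S(y)\le ke^{-y}$ gives $G(h)\le1+S(h)+2k^{-1/2}$. There are three cases.

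- Suppose $h_1\ge h_0$. We have
$$1-S(h_0)=(1-e^{x-1}/k)^k\ge\exp(-2e^{x-1})\ge w^{-3/4}.$$
Hence $G(h_1)\le2-w^{-3/4}+2k^{-1/2}$. For large $k$ this gives $1/G(h_1)\ge\frac12+x/w$, which implies (6).

- Suppose $3w/4\le h_1<h_0$. Then $1/G(h_1)\ge\frac12-k^{-1/2}$. The other copies have total hazard at least $y=(\tilde M-h_0)^+\le x$. We have $1/G(h)\ge h/(h+\mu)$, and the right side is increasing and subadditive. So the other copies contribute at least
$$\frac{y}{y+\mu}\ge\frac yw-\frac{x(x+1)}{w^2}.$$
The two error terms total at most $1/w$ for large $k$, giving (6).

- Suppose $h_1<3w/4$. Then $1/G(h_j)\ge h_j/(h_j+\mu)\ge h_j/(1.8w)$ for every $j$. So $T/V\ge\tilde M/(1.8w)\ge\tilde M/w-4/9$. The right side of (6) equals $\tilde M/w-1/2+(x-2)/w$, which is smaller for large $k$.

Finally, $E[\tilde M]\ge w-1$. Taking expectations in (6) gives $L^*/V\ge\frac12+(x-3)/w$, and hence $\rho(k,k)\le2-4x/w+O(1/w)$. ∎

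The better policy in the example needs no feedback. Its first, long round leaves few tasks, and many short rounds then clear them. A fixed timeout must either repeat the long round or do the whole job with short ones.

If $M$ were deterministic, (1) would be an unbounded knapsack covering problem, and the factor 2 would be the familiar loss from using only the densest item (cf. [5]). The log-concavity step in Thm. 1 shows that the randomness of $M$ and the adaptivity of the policy add nothing to this factor, for any job size.

## 3. Cost and Latency Analysis

In this section $n=k$. Under timeout $\Delta$, the expected cost per task is $E[\min(X,\Delta)]/F(\Delta)$. This function is lower semicontinuous on $(0,\infty]$ and infinite near 0. So it attains its minimum $\ell$ at some $\Delta_C$.

The argument of [7] shows that $C^*=k\ell$. Indeed, condition as in Lemma 1. Suppose the schedule of task $i$ allows its $j$th copy a time $d_j$, and that this copy is reached with probability $p_j$. The conditional expected cost of the task is
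$$\sum_jp_jE[\min(X,d_j)]\ \ge\ \ell\sum_jp_jF(d_j)=\ell. \tag{7}$$
Since no task costs more than $T$, we also have $L^*\ge\ell$.

**One timeout:** Some timeout minimizes cost, and some timeout is within a factor of 2 for latency. Thm. 3 quantifies the loss when the same timeout must serve both.

**Theorem 3.** *Let $n=k$. For every $F$ and $a>0$, some timeout satisfies*
$$E[C]\le\frac{1+a}{1-e^{-a}}\,C^*\qquad\text{and}\qquad E[T]\le\frac{1+H_k/a}{S(a)}\,L^*.$$
*Conversely, for every $a>1$ and $\gamma\in(0,1)$, there is a two-point distribution under which every timeout satisfies*
$$E[C]\ge\gamma a\,C^*\qquad\text{or}\qquad E[T]\ge\frac{H_k}{a}\,L^*.$$
*Consequently, the best factor that one timeout can guarantee for both metrics over all $F$ lies between $\sqrt{H_k}$ and $\sqrt{H_k}+1+o(1)$.*

*Proof.* Let $\Delta$ maximize $\min(\Lambda(\Delta),a)/\Delta$, and let $\eta_a$ be the maximum. Then $\Delta\le a/\eta_a$ and $\Delta/\Lambda(\Delta)\le1/\eta_a$. By (2), and by (3) with $\psi(h)=\min(h,a)$,
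$$E[T_\Delta]\le\frac{a+H_k}{\eta_a},\qquad L^*\ge\frac{E[\min(M,a)]}{\eta_a}\ge\frac{aS(a)}{\eta_a}.$$
Apply (2) and (3) also to a one-task job. They show that the expected cost per task is at most $(a+1)/\eta_a$, and that $\ell\ge(1-e^{-a})/\eta_a$. This proves the first claim.

For the converse, take a small $\delta>0$ and let
$$\Pr\{X=\delta\}=1-e^{-\delta},\qquad\Pr\{X=a\}=e^{-\delta}. \tag{8}$$
Then $L^*\le a$ and $\ell\le\delta/(1-e^{-\delta})\le1+\delta$. Also, $\Lambda(t)\le t$ for $t<a$.

If $\Delta<a$, then (1) gives $E[T_\Delta]\ge H_k\ge(H_k/a)L^*$. If $\Delta\ge a$, the expected cost per task is $E[X]\ge ae^{-\delta}$, which is at least $\gamma a\ell$ for small $\delta$.

For the last claim, take $a=\sqrt{H_k}$. Both $e^{-a}$ and $1-S(a)\le\exp(-ke^{-a})$ are $o(1/a)$. ∎

**Two timeouts:** The dependence on $k$ disappears if the policy starts with $\Delta_C$ and later switches to $\Delta_T$. Splicing two schedules in this way follows Stein and Wein [12]. The tail estimate below uses the fact that a further restart cannot improve an optimally restarted task, as in [9, 11].

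**Theorem 4.** *Let $n=k$.*

1. *For every $F$, $k$ and $\varepsilon\in(0,1)$, switching from $\Delta_C$ to $\Delta_T$ at a suitable predetermined time achieves*
$$E[C]\le(1+\varepsilon)C^*,\qquad E[T]\le\big(\ln(1/\varepsilon)+4\big)L^*.$$
2. *For every $\varepsilon\in(0,1/e)$ there is a two-point distribution such that, for all sufficiently large $k$, every policy with $E[C]\le(1+\varepsilon)C^*$ has*
$$E[T]\ge\big(\ln(1/\varepsilon)-\ln\ln(1/\varepsilon)-1\big)L^*.$$

*Proof.* Let $Y$ be the completion time of one task under $\Delta_C$, and let $R(t)=E[(Y-t)^+]$, so that $R(0)=\ell$. Interrupting this policy at time $t$ and starting it over has expected cost $\ell-R(t)+\ell\Pr\{Y>t\}$. By (7) this is at least $\ell$.

Hence $R\le-\ell R'$ almost everywhere, and so $R(t)\le\ell e^{-t/\ell}$. For $s\ge\ell$ it follows that
$$\Pr\{Y>s\}\le R(s-\ell)/\ell\le e^{1-s/\ell}.$$

Put $b=2+\ln(1/\varepsilon)$ and $u=L^*/\ell\ge1$. Use $\Delta_C$ until time $s=bL^*$. Then relaunch all unfinished tasks and use $\Delta_T$. At most $k$ tasks remain, so by Thm. 1 they all finish within expected time $2L^*$. Thus $E[T]\le(b+2)L^*$. The expected cost per task is at most
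$$\ell+2L^*\Pr\{Y>s\}\le\ell\big(1+2ue^{1-bu}\big)\le\ell\big(1+2e^{1-b}\big)\le(1+\varepsilon)\ell,$$
because $ue^{-bu}$ decreases for $u\ge1$. This proves the first claim.

For the second claim, put $z=\ln(1/\varepsilon)$ and $a=1+1/z$. Use distribution (8), with $\delta$ small enough that $\kappa=ae^{-\delta}-1>0$.

On the left side of (7), a copy with $d_j<a$ has $E[\min(X,d_j)]\ge F(d_j)$. A copy with $d_j\ge a$ has $E[\min(X,d_j)]\ge F(d_j)+\kappa$. Let $N$ be the number of tasks in which some copy actually runs for time $a$. Summing over tasks gives
$$E[C]\ge k+\kappa E[N].$$

The copies of a task that run for less than $a$ accumulate hazard at most $T$ in total. So every task with $Z_i>T$ is counted in $N$. Let
$$\xi_k=E\Big[\sup_{t\ge0}\big|k^{-1}\#\{i:Z_i>t\}-e^{-t}\big|\Big].$$
This quantity does not depend on the policy, and it tends to 0 by the Glivenko–Cantelli theorem. By Jensen's inequality,
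$$E[N]/k\ge E[e^{-T}]-\xi_k\ge e^{-E[T]}-\xi_k.$$

Since $E[C]\le(1+\varepsilon)(1+\delta)k$, we conclude that
$$e^{-E[T]}\le\xi_k+\frac{\varepsilon+\delta+\varepsilon\delta}{\kappa}.$$
The right side tends to $\varepsilon z=e^{-(z-\ln z)}$ as $\delta\to0$ and $k\to\infty$. Finally, $L^*\le a$, and $(z-\ln z)/a>z-\ln z-1$. The claim therefore holds for a sufficiently small fixed $\delta$ and all sufficiently large $k$. ∎

So even without redundancy, there are distributions for which no relaunch policy minimizes cost and latency together.

## 4. Open Problems

Our proofs use identically distributed tasks to reduce the job to the single variable $M$. If each node has its own distribution, Lemma 1 still holds, but this reduction fails. We do not know whether one timeout per node remains within a factor of 2 of the optimum.

Thm. 2 is asymptotic, and without redundancy the convergence to 2 is slow. We have not determined $\rho(k,k)$ for small $k\ge2$. Nor have we determined how much feedback gains over the best predetermined sequence of relaunch times. Thm. 1 shows only that this gain is at most a factor of 2.

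Finally, Section 3 treats only jobs without redundancy, and the two bounds in Thm. 4 differ by $\ln\ln(1/\varepsilon)+5$. The exact worst-case tradeoff between cost and latency remains open, as does its counterpart for coded jobs.
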